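\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\br}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\proof}{\noindent\textit{Proof. }}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\smallskip\noindent\textit{#1}}

\begin{document}

\title{From Normal to Hermitian Ensembles at a Square-Root Edge:\\
the Sharp Tracy--Widom Threshold at Every Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ planar Coulomb charges at any inverse temperature $\beta>0$,
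confined to a rectangle, in the potential $2(\Im z)^2/t+F(z)$ with $F$ real
analytic. For $\beta=2$ they are the eigenvalues of a random normal matrix,
and the class contains the Elbau--Felder ensembles that degenerate to
Hermitian ones. As $t=t_N\to0$ the droplet collapses onto the real line. We
assume that the contact set of the limiting equilibrium problem avoids the
cut-off and ends on the right at a square-root edge. We prove that the
rightmost charges, centered at the tip of the droplet and viewed on the scale
$N^{-2/3}$, converge to the Airy$_\beta$ process if and only if
$N^{1/3}t\to0$. This includes the range $N^{-1}\ll t\ll N^{-1/3}$, in which
the bulk of the gas is two-dimensional. At the threshold we prove that the
largest real part is tight and find the right tail of each of its limit laws.
\end{abstract}

\section{Introduction and Statement of Results}

The eigenvalues of a large random normal matrix fill a planar region, the
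droplet, while those of a Hermitian matrix fill intervals of the real line.
Veneziani, Pereira and Marchetti \cite{VPM} connected the two situations.
They started from the potentials
\begin{equation}
V(z)=\frac1{t}\big(|z|^2-2\Re p(z)\big)
=\frac{2}{t}(\Im z)^2+\Re\frac{z^2-2p(z)}{t}  \label{EF}
\end{equation}
of Elbau and Felder \cite{EF}, where $p$ is a polynomial and $\pi t$ is the
area of the droplet. They deformed $p$ as $t\to0$ so that the droplet becomes
a slit, and gave conditions for the limiting density to be the semicircle.

That result concerns equilibrium measures, so $N$ is infinite before the
deformation begins. It leaves open how thin the droplet must be, at a given
$N$, for individual eigenvalues to behave as Hermitian ones do. The answer is
known for the Gaussian potential at $\beta=2$, where the correlation kernel
is a sum of Hermite polynomials. The bulk crosses over at $t\asymp N^{-1}$
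\cite{FKS}, and Bender \cite{Bender} found that the edge crosses over at
$t\asymp N^{-1/3}$. Further studies of this edge regime and of its chiral
analogue \cite{AkB,AB,BL} also rest on explicit determinantal kernels.

On the real line such formulas are not needed. The edge of the Gaussian
$\beta$-ensemble converges to the Airy$_\beta$ process \cite{RRV}, and this
limit is universal \cite{BEY,KRV,BFG}. The proofs use tridiagonal models,
convexity of the energy of ordered particles, or one-dimensional transport,
none of which is available in the plane. To our knowledge, no edge limit has
been identified for a thin planar gas with $\beta\neq2$. We find here the
exact range in which the Hermitian edge law holds, for all $\beta>0$ and for
the following class of potentials. Throughout, $z=x+iy$.

\medskip\noindent\textbf{Thin Ensemble.}
Let $\Sigma=I\times[-y_0,y_0]$, where $I$ is a compact interval and $y_0>0$.
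Let $F_N$ and $F$ be real functions on $\Sigma$ that extend holomorphically
in $(x,y)$ to a fixed neighborhood of $\Sigma$ in $\C^2$, on which $F_N\to F$
uniformly. Let $t=t_N>0$ tend to $0$, and fix $\beta>0$. The thin ensemble is
the probability measure on $\Sigma^N$ with density proportional to
\begin{equation}
\prod_{j<k}|z_j-z_k|^\beta\exp\Big(-\frac{\beta N}{2}\sum_{j=1}^NV_N(z_j)\Big),
\qquad V_N(z)=\frac{2y^2}{t}+F_N(z).  \label{gas}
\end{equation}
Its droplet $D_N$ is the support of the equilibrium measure of $V_N$ on
$\Sigma$.

\medskip\noindent\textbf{Edge Condition.}
Let $\mu$ be the equilibrium measure of $W=F|_I$ on $I$. Let
$\mathcal C\subset I$ be its contact set, where the Euler--Lagrange
inequality is an equality (see Section \ref{basic}). We require that
$\mathcal C$ contain neither endpoint of $I$, and that $E=\max\mathcal C$ be
a square-root edge: for some $\kappa>0$,
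\begin{equation}
\frac{d\mu}{dx}\sim\frac{\kappa^{3/2}}{\pi}\sqrt{E-x}\qquad\text{as }x\uparrow E.
\label{edge}
\end{equation}
The support of $\mu$ may have several components, and singular points away
from $E$ are allowed.

\medskip
We shall see that for large $N$ the droplet has a unique rightmost point
$e_N\in\C$, its \emph{tip}, and that $e_N\to E$. Let $\xi_1,\dots,\xi_N$ be
the points $\kappa N^{2/3}(z_j-e_N)$, listed by decreasing real part, and put
\[
\sigma_N=\tfrac12\kappa^2N^{1/3}t_N .
\]
We write $\mathsf A_1>\mathsf A_2>\cdots$ for the Airy$_\beta$ process. The
law of $\mathsf A_1$ is the Tracy--Widom law $\mathrm{TW}_\beta$.

\begin{theorem}\label{T1}
Consider a thin ensemble that satisfies the edge condition. If
$\sigma_N\to0$, then for every $k$ the vector $(\xi_1,\dots,\xi_k)\in\C^k$
converges in law to $(\mathsf A_1,\dots,\mathsf A_k)$.
\end{theorem}

\begin{theorem}\label{T2}
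Consider a thin ensemble that satisfies the edge condition.
\begin{itemize}
\item[1)] If $\sigma_N\to\sigma\in(0,\infty)$, then $\Re\xi_1$ is tight, and
each of its subsequential limits in law $\xi$ satisfies, as $x\to\infty$,
\begin{equation}
\log\PP(\xi>x)=-\frac{2\beta}{3}\Big(x+\frac{\sigma^2}{4}\Big)^{3/2}
+\frac{\beta\sigma}{2}\,x+O(\log x).  \label{tail}
\end{equation}
In particular, no shift and positive rescaling of $\xi$ has the law
$\mathrm{TW}_{\beta'}$, for any $\beta'>0$.
\item[2)] If $\sigma_N\to\infty$, then
$\sup_{a\in\R}\PP(|\Re\xi_1-a|\le M)\to0$ for every $M$.
\end{itemize}
Consequently, there are constants $c_N$ such that $\Re\xi_1-c_N$ converges in
law to $\mathrm{TW}_\beta$ if and only if $N^{1/3}t_N\to0$.
\end{theorem}

\begin{remark}\rm
The droplet has width of order $t$. When $Nt\gg1$ the particle spacing in the
bulk is of order $\sqrt{t/N}$, so a cross-section is about $\sqrt{Nt}$
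spacings wide. Theorem \ref{T1} allows this number to be $o(N^{1/3})$. The
tip is in general at distance of order $t$ from the Hermitian edge (see
Section \ref{ex}), which can be far larger than the fluctuations.
\end{remark}

\begin{remark}\rm
The main estimate is Theorem \ref{T3}. In microscopic units around the tip,
and away from small discs around the particles, the potentials of the
particles and of the equilibrium measure differ by a constant plus
$O(\log(2+|z|))$. No factor $\log N$ or $\log(1/t)$ appears. This is why
Theorem \ref{T1} needs no rate in $\sigma_N\to0$.
\end{remark}

\begin{remark}\rm
Several ingredients have antecedents. Conditioning on all particles but one
and applying the maximum principle is the method of Ameur \cite{Ameur} and
Thoma \cite{Thoma} for confinement and density bounds, and the upper bound in
(\ref{tail}) follows their approach. The maximum of the potential in the bulk
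of a planar gas is studied in \cite{LLZ}. Uniqueness through monotone
comparison with a slightly shifted process is used for Airy line ensembles by
Aggarwal and Huang \cite{AH} and by Huang and Zhang \cite{HZ}. Maps that
flatten a domain along vertical lines, like the map $X$ of Section \ref{tip},
occur in the work of Hall and Ho \cite{HH} on Brown measures.
\end{remark}

Section \ref{basic} collects the results we quote. Section \ref{tip}
describes the droplet near its tip, and Section \ref{pot} proves the main
estimate. Theorems \ref{T1} and \ref{T2} are proved in Sections \ref{airy}
and \ref{beyond}. Section \ref{ex} treats examples, among them the
deformation of \cite{VPM}, and Section \ref{concl} states what remains open.
An elementary minimum modulus lemma is proved in Appendix \ref{app}.

\section{Basic Setting}\label{basic}

All statements are meant for $N$ large. The constants $c,C>0$ do not depend
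on $N$ and may change from line to line. We write $\br z=2+|z|$,
$x_\pm=\max(\pm x,0)$ and $\partial=\frac12(\partial_x-i\partial_y)$. The
open disc of center $z$ and radius $r$ is $B(z,r)$, and $B_r=B(0,r)$.

\subsection{Equilibrium Measures}

For a measure $\nu$ let $U^\nu(z)=\int\log|z-w|\,d\nu(w)$. The equilibrium
measure of a continuous function $V$ on $\Sigma$, or on $I$, is the unique
probability measure $\nu$ on that set that minimizes $\int(V-U^\nu)\,d\nu$.
Its potential is continuous on $\C$. Moreover, $V/2-U^\nu$ attains its
minimum at every point of the support \cite[Chapter I]{ST}.

Let $\mu_N$ be the equilibrium measure of $V_N$. There are thus constants
$\ell_N,\ell$ such that
\[
\zeta_N=\tfrac12V_N-U^{\mu_N}-\ell_N\ge0\ \text{ on }\Sigma,\qquad
\tfrac12W-U^\mu-\ell\ge0\ \text{ on }I,
\]
with equality on $D_N$ and on $\operatorname{supp}\mu$ respectively. The
contact set $\mathcal C$ is the set where the second inequality is an
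equality.

\begin{lemma}\label{conv}
For every compact $S\subset\Sigma\setminus\mathcal C$ we have
$\liminf_N\min_S\zeta_N>0$. Moreover, $\mu_N\to\mu$ weakly.
\end{lemma}

\proof On $\operatorname{supp}\mu$ we have
$U^{\mu_N}+\ell_N\le F_N/2\le U^\mu+\ell+o(1)$. The function
$U^{\mu_N}-U^\mu$ is subharmonic off $\operatorname{supp}\mu$, including at
infinity. Hence $U^{\mu_N}+\ell_N\le U^\mu+\ell+o(1)$ everywhere, and
\[
\zeta_N\ge y^2/t+\big(F/2-U^\mu-\ell\big)-o(1).
\]
The function in parentheses is continuous on $\Sigma$ and positive on
$I\setminus\mathcal C$. This gives the first claim, and shows that weak
limits of $\mu_N$ are supported on $I$. The energy of $\mu_N$ in the
potential $F_N\le V_N$ is at most the energy of $\mu$ in the potential $V_N$.
By lower semicontinuity, every weak limit minimizes the energy for $W$, and
so equals $\mu$. \qed

In particular, $D_N$ eventually lies in any given neighborhood of
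$\mathcal C$, and thus in the interior of $\Sigma$. In this situation
\cite{HM}
\begin{equation}
d\mu_N=\frac{\Delta V_N}{4\pi}\mathbf 1_{D_N}\,dx\,dy
=\frac{1+O(t)}{\pi t}\mathbf 1_{D_N}\,dx\,dy.  \label{dens}
\end{equation}
The Cauchy transform $G_N=2\partial U^{\mu_N}$ is therefore continuous,
belongs to $W^{1,4}_{\rm loc}$, and is bounded by $Ct^{-1/2}$. As
$\zeta_N$ is minimal on $D_N$,
\begin{equation}
G_N=\partial V_N=-\frac{2iy}{t}+\partial F_N\qquad\text{on }D_N.  \label{EL}
\end{equation}

\subsection{The Airy$_\beta$ Process and Stochastic Order}

We use three known facts.

\begin{itemize}
\item[(F1)] \cite{RRV} Let $\lambda_1>\dots>\lambda_N$ have density
proportional to
$\prod_{j<k}|\lambda_j-\lambda_k|^\beta e^{-\beta N\sum\lambda_j^2/4}$. Then
for each $k$, $(N^{2/3}(\lambda_j-2))_{j\le k}$ converges in law. The limit
is $(\mathsf A_j)_{j\le k}$.
\item[(F2)] \cite{DV} As $x\to\infty$,
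$\log\PP(\mathsf A_1>x)=-\frac{2\beta}3x^{3/2}+O(\log x)$.
\item[(F3)] \cite{Preston,KR} Suppose that two probability densities on
$\R^k$ satisfy
$P(\mathbf x\wedge\mathbf x')P'(\mathbf x\vee\mathbf x')\ge
P(\mathbf x)P'(\mathbf x')$ for all $\mathbf x,\mathbf x'$. Then
$\int gP\le\int gP'$ for every bounded $g$ that is nondecreasing in each
coordinate.
\end{itemize}

\section{The Tip of a Thin Droplet}\label{tip}

\subsection{A Quadratic Equation}

Let $\psi_N(\cdot,\cdot)$ be the holomorphic extension of $\partial F_N$ as a
function of $(x,y)$. Fix a thin closed rectangle $\mathcal N$ in the interior
of $\Sigma$, symmetric about $\R$, whose interior contains $\mathcal C$. For
$z$ in a fixed neighborhood of $\mathcal N$, define $q(z)$ and $X(z)$ by
\begin{equation}
q=G_N(z)-\psi_N\Big(z+\frac{tq}{2},\frac{itq}{2}\Big),\qquad X=z+\frac{tq}{2}.
\label{qX}
\end{equation}
For a suitable constant $C'$, the right side of the first equation is a
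contraction of the disc $|q|\le C't^{-1/2}$. So there is a unique solution in
this disc, and it is a holomorphic function of $z$ and $G_N(z)$. Thus $q$ and
$X$ are continuous, of class $W^{1,4}$, and holomorphic off $D_N$. By
(\ref{EL}) and uniqueness,
\begin{equation}
q=-2iy/t,\qquad X=x\qquad\text{on }D_N.  \label{onD}
\end{equation}

\begin{proposition}\label{P1}
There are holomorphic functions $H_N,R_N$, converging uniformly on a fixed
neighborhood of $\mathcal N$, such that $iH_N$ and $R_N$ are real on $\R$ and
\begin{equation}
\big(q-H_N(X)\big)^2=R_N(X)\qquad\text{on }\mathcal N\setminus D_N.  \label{quad}
\end{equation}
The function $R_N$ has a real zero $E_N\to E$ with $R_N'(E_N)\to\kappa^3$.
Put $\eta_N=itH_N/2$. For some fixed $\delta>0$,
\begin{equation}
D_N\cap\{x>E-\delta\}=\Big\{E-\delta<x\le E_N,\ \
(y-\eta_N(x))^2\le-\frac{t^2}{4}R_N(x)\Big\}.  \label{shape}
\end{equation}
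In particular, $e_N=E_N+i\eta_N(E_N)$ is the unique rightmost point of $D_N$.
\end{proposition}

\proof By Lemma \ref{conv}, on a fixed neighborhood of
$\Gamma=\partial\mathcal N$ the functions $X$ and $q$ are holomorphic and
converge uniformly to $z$ and to
\[
q_0(z)=2\partial U^\mu(z)-\tfrac12(F_x-iF_y)(z,0).
\]
So $g=q\circ X^{-1}$ is holomorphic on a smaller fixed neighborhood of
$\Gamma$, and $g\to q_0$ there.

The form $dq\wedge dX$ vanishes off $D_N$. By (\ref{onD}) it equals
$(2i/t)\,dx\wedge dy$ almost everywhere on $D_N$. For $k\ge0$ and $m=1,2$,
Stokes' theorem gives
\[
\frac1{2\pi i}\oint_\Gamma g(w)^mw^k\,dw=\frac1{2\pi i}\oint_\Gamma q^mX^k\,dX
=\frac{m}{\pi t}\int_{D_N}\Big(-\frac{2iy}{t}\Big)^{m-1}x^k\,dx\,dy .
\]
These moments are real for $m=1$ and purely imaginary for $m=2$. Replacing
$g$ by $g^*(w)=\overline{g(\bar w)}$ conjugates them. Hence all moments of
$g-g^*$ and of $g^2+(g^*)^2$ vanish, and both functions extend
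holomorphically to $\mathcal N$. The same is then true of
\[
H_N=\tfrac12(g-g^*),\qquad
R_N=\tfrac14(g+g^*)^2=\tfrac12\big(g^2+(g^*)^2\big)-H_N^2 .
\]
These have the stated symmetry, and they converge uniformly by the maximum
principle.

Equation (\ref{quad}) holds near $\Gamma$ by construction. The set
$\C\setminus D_N$ has no bounded component. Indeed, on such a component $X$
would be holomorphic with real boundary values, hence constant, and by
(\ref{onD}) the boundary would lie on a vertical line. So
$\mathcal N\setminus D_N$ is connected. Since $X=z+O(\sqrt t)$ stays in the
domain of $H_N$ and $R_N$, analytic continuation gives (\ref{quad}).

The limit of $R_N$ equals $(2\partial U^\mu-W'/2)^2$ off
$\operatorname{supp}\mu$, and it is real on $\R$. Taking boundary values, we
see that it equals $-\pi^2(d\mu/dx)^2$ where the density is positive. By
(\ref{edge}) it has a simple zero at $E$, with derivative $\kappa^3$. This
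gives $E_N$, and a $\delta>0$ such that $R_N(x)$ has the sign of $x-E_N$ for
$|x-E|\le\delta$.

By continuity (\ref{quad}) holds on $\partial D_N$, where it reads
$(y-\eta_N(x))^2=-t^2R_N(x)/4$. Considering the highest and lowest points of
$D_N$ on each vertical line, we obtain
\begin{equation}
(y-\eta_N(x))^2\le-t^2R_N(x)/4\qquad\text{on }D_N.  \label{incl}
\end{equation}
As $D_N\subset\{x<E+\delta\}$, this proves the inclusion $\subset$ in
(\ref{shape}). The interior of the right side of (\ref{shape}) is connected
and does not meet $\partial D_N$. It has positive $\mu_N$-measure, because
$\mu_N\to\mu$. Therefore it is contained in $D_N$. \qed

\subsection{Estimates near the Tip}

\begin{proposition}\label{P2}
We have
\begin{align}
|G_N(e_N+z)-G_N(e_N)|&\le C\min\big(|z|^{1/2},|z|/t\big), && z\in\C,
\label{E1}\\
\mu_N(B(e_N,r))&\ge c\min\big(r^{3/2},r^2/t\big), &&
0<r\le\operatorname{diam}\Sigma,  \label{E2}\\
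\zeta_N(e_N+z)&\ge c\,x_+^{3/2}+\frac{y^2}{2t}-Ct\,x_--Ct^3, &&
e_N+z\in\Sigma.  \label{E3}
\end{align}
\end{proposition}

\proof Estimate (\ref{E2}) follows from (\ref{dens}) and (\ref{shape}), since
$\eta_N'=O(t)$.

For $e_N+z\in\mathcal N$ let $v=q(e_N+z)-q(e_N)$ and
$d=X(e_N+z)-E_N=z+tv/2$. By (\ref{qX}),
\begin{equation}
G_N(e_N+z)-G_N(e_N)=v+O(t|v|+|z|).  \label{Gv}
\end{equation}
Note that $q(e_N)=H_N(E_N)$. By (\ref{quad}) off the droplet and
(\ref{incl}) on it, $|v|\le C|d|^{1/2}$. It follows that
$|v|\le C(|z|^{1/2}+t)$ and $|d|\le C(|z|+t^2)$. Off the droplet,
(\ref{quad}) gives more precisely
\begin{equation}
v^2=\alpha\,(z+tv/2),\qquad \alpha=\kappa^3+o(1)+O(|z|^{1/2}).  \label{vv}
\end{equation}

We claim that $|v|\le C\min(|z|^{1/2},|z|/t)$. Only the disc $|z|\le c_0t^2$,
with $c_0$ small, remains to be treated. On the droplet $|v|\le2|z|/t$ by
(\ref{onD}). Off it we have $v(v-\alpha t/2)=\alpha z$, so
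$|v|\le\kappa^3t/8$ implies $|v|\le4|z|/t\le4c_0t$. Take $4c_0<\kappa^3/8$.
Since $v$ is continuous and $v(0)=0$, the bound $|v|\le4|z|/t$ holds on the
whole disc. This proves the claim, and (\ref{E1}) follows on $\mathcal N$.
Outside $\mathcal N$ it is enough to note that $G_N$ is bounded there and
that $G_N(e_N)$ is bounded.

For (\ref{E3}), first let $z=x\in[C_0t^2,\delta_0]$, with $C_0$ large and
$\delta_0$ small. By (\ref{vv}), $v/(\kappa^{3/2}x^{1/2})$ is close to $1$ on
this whole interval, or close to $-1$ on all of it. By (\ref{EL}) and
(\ref{Gv}),
\[
\frac{d}{dx}\zeta_N(e_N+x)=-\Re v+O(t|v|+x).
\]
Also $\zeta_N(e_N+C_0t^2)=O(t^3)$ by (\ref{E1}). The first alternative would
therefore give $\zeta_N(e_N+\delta_0)<0$, which is impossible. So
$\zeta_N(e_N+x)\ge cx_+^{3/2}-Ct^3$ for $x\le\delta_0$, and Lemma \ref{conv}
extends this to $x\ge\delta_0$. Integrating in the vertical direction and
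using (\ref{EL}) at $e_N$ and (\ref{E1}), we find
\[
\zeta_N(e_N+z)\ge\zeta_N(e_N+x)+\frac{y^2}{t}-C|y||z|^{1/2}
\ge\zeta_N(e_N+x)+\frac{y^2}{2t}-Ct|x|-Ct^3 .
\]
Finally, $Ctx_+\le\frac c2x_+^{3/2}+C't^3$ by Young's inequality. \qed

\subsection{Microscopic Variables}\label{micro}

From now on we use the variable $z$ for the point $e_N+\lambda z$, where the
length $\lambda$ is chosen as follows:
\[
\lambda=\frac1{\kappa N^{2/3}}\ \text{ if $\sigma_N$ is bounded},\qquad
\lambda=\frac{\sqrt{\sigma_N}}{\kappa N^{2/3}}=\sqrt{\frac t{2N}}\
\text{ if }\sigma_N\to\infty .
\]
Put $h=t/(2N\lambda^2)$. Then $h=\sigma_N$ in the first case and $h=1$ in the
second. Let $\Omega$, $D$, $\nu$ and $\zeta$ stand for $\Sigma$, $D_N$,
$N\mu_N$ and $N\zeta_N$ in the new variable. The particles, again called
$z_j$, have joint density proportional to
\begin{equation}
\prod_{j<k}|z_j-z_k|^\beta\prod_je^{-\beta(U^\nu+\zeta)(z_j)}
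\qquad\text{on }\Omega^N.  \label{gas2}
\end{equation}
Let $u=U^\nu-\Re\mathcal L$, where $\mathcal L$ is a holomorphic affine
function chosen so that $u(0)=0$ and $\nabla u(0)=0$. Taylor's formula for
$V_N$ at $e_N$, together with (\ref{E1}) and (\ref{E2}), gives in both cases:
\begin{itemize}
\item[(a)] $\zeta\ge0$ on the rectangle $\Omega$, $\zeta=0$ on $D$, $0\in D$
and $\operatorname{dist}(D,\partial\Omega)\ge1$;
\item[(b)] $\zeta=y^2/(2h)+f-u$, where $h\le C$, $f(0)=0$, $\nabla f(0)=0$,
$\sup_\Omega|\nabla^2f|\to0$, and $|\nabla u(z)|\le C\br z$ on $\C$;
\item[(c)] $\nu(\C)=N$, and $\nu(B_r)\ge cr^{3/2}$ for
$1\le r\le\operatorname{diam}\Omega$.
\end{itemize}
In terms of $\xi=\kappa N^{2/3}\lambda z$, which equals $z$ in the first
case, (\ref{E3}) becomes
\begin{equation}
\zeta(z)\ge c(\Re\xi)_+^{3/2}+\frac{(\Im\xi)^2}{4\sigma_N}
-C\sigma_N(\Re\xi)_--C\sigma_N^3 .  \label{growth}
\end{equation}

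\begin{lemma}\label{ulim}
Let $\sigma_N\to\sigma\in[0,\infty)$ and
$\mathcal P=\{x\le0,\ y^2\le\sigma^2|x|\}$. Then, locally uniformly on the
closure of $\C\setminus\mathcal P$,
\[
u(z)\to u_\sigma(z)=\Re\Big[\frac{\sigma z}{2}
-\frac23\Big(z+\frac{\sigma^2}4\Big)^{3/2}\Big]+\frac{\sigma^3}{12}.
\]
\end{lemma}

\proof By (b), the functions $u$ are precompact for locally uniform
convergence. By (\ref{shape}), any limit is harmonic on the connected set
$\C\setminus\mathcal P$. By (\ref{Gv}) and (\ref{vv}), its derivative
$G=2\partial u$ solves $G^2=z+\sigma G$ there. So
$G=\sigma/2\pm(z+\sigma^2/4)^{1/2}$. On the real axis $u\le f$ and $f\to0$,
which selects the minus sign. The condition $u(0)=0$ fixes the constant. \qed

\section{The Potential of the Particles}\label{pot}

Let $n(r)$ be the number of particles in $B_r$. For a random constant $m$, to
be chosen, define
\[
\Phi(z)=e^{-m-\mathcal L(z)}\prod_{j=1}^N(z-z_j),\qquad
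\phi=\log|\Phi|-u=\sum_j\log|z-z_j|-U^\nu-m .
\]
Define also
\[
\phi_j(z)=\phi(z)-\log|z-z_j|,\qquad w_j=e^{\beta(\phi_j-\zeta)} .
\]
By (\ref{gas2}), the conditional density of $z_j$ given the other particles
is proportional to $w_j$ on $\Omega$. Ratios of values of $w_j$ do not depend
on $m$. The next theorem uses only (a), (b) and (c).

\begin{theorem}\label{T3}
One can choose $m$ and a random variable $K\ge2$, with
$\PP(K>k)\le Ck^{-3}$ for all $k>0$, such that almost surely:
\begin{itemize}
\item[(i)] $\phi(z)\le C\log(K+|z|)$ for all $z\in\C$, and $\phi$ vanishes at
some point of $B_K$;
\item[(ii)] $\phi(z)\ge-C\log(K+|z|)$ whenever $|z-z_j|\ge1/\br{z_j}$ for all
$j$;
\item[(iii)] $\zeta(z_j)+|\phi_j(z_j)|\le C\log(K+|z_j|)$ for all $j$;
\item[(iv)] $1\le n(r)\le Cr^2$ for all $r\ge K$.
\end{itemize}
\end{theorem}

The idea is that a particle is unlikely to sit where its conditional density
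is small. So $\phi$ is nearly maximal on a small circle around every
particle. Since $\phi$ is superharmonic away from the particles, it is then
nearly maximal everywhere outside these circles. The circles are supplied by
the following lemma, which is proved in Appendix \ref{app}.

\begin{lemma}\label{minmod}
There is an absolute constant $c>0$ with the following property. Let $\Psi$
be holomorphic near $\overline{B_1}$, with $\Psi(0)=0$, $\Psi'(0)\ne0$ and
$|\Psi|\le e^n|\Psi'(0)|$ on $\overline{B_1}$, where $n\ge1$. Let
$0<\varepsilon\le1/(4n)$. Then there is an interval
$J\subset[c\varepsilon n^{-2},\varepsilon]$ of length at least
$c\varepsilon n^{-2}$ such that $|\Psi(z)|\ge c\varepsilon n^{-2}|\Psi'(0)|$
whenever $|z|\in J$.
\end{lemma}

\noindent\textit{Proof of Theorem \ref{T3}.}
Let $A\ge1$ be a constant, to be fixed in Step 4, and let $L_0$ be large in
terms of $A$. Until $A$ is fixed, the constants $c,C$ depend on neither $A$
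nor $L_0$. The letter $L$ denotes a power of $2$.

\step{Step 1: a weighted maximum.}
By Gauss' theorem and (b), $\nu(B(z,r))\le Cr(\br z+r)$. Together with (c),
this shows that the continuous function
\begin{equation}
\omega(z)=\frac1{\nu(B_1)}\int_{B_1}\log|z-w|\,d\nu(w)  \label{omega}
\end{equation}
equals $\log\br z+O(1)$. It is harmonic off $D$. Hence $\phi-A\omega$ is
subharmonic off $D$ and tends to $-\infty$ at infinity, so it attains its
maximum over $\C$ at a point $z_*\in D$. We take the lexicographically
smallest such point, and choose $m$ so that $\phi(z_*)=0$. Then
\begin{equation}
\phi(z)\le A\log\frac{\br z}{\br{z_*}}+CA,\qquad z\in\C.  \label{up}
\end{equation}

Let $L\ge\max(L_0,\br{z_*})$. By (\ref{up}) and (b),
$\log|\Phi/\Phi(z_*)|\le CL^2$ on $B(z_*,4L)$. Jensen's formula gives
\begin{equation}
n(L)\le CL^2\le L^3 .  \label{count}
\end{equation}
On $B(z_*,1/L)$ we have $|\Phi/\Phi(z_*)|\le e^{CA}\le L$. By Schwarz's
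lemma, $|\Phi/\Phi(z_*)|\ge1/2$ on $B(z_*,L^{-3})$, and so $\phi\ge-C$ there.

Since $\nabla\zeta(z_*)=0$, (b) gives $|\Im z_*|\le ChL$. It follows from (b)
that $\zeta\le C$ on the part of $B(z_*,L^{-3})$ where
$|y-\Im z_*|\le\sqrt h\,L^{-3}$. This part has area at least
$c\sqrt h\,L^{-6}$. Therefore
\begin{equation}
\int_{B_L\cap\Omega}w_j\ge c\sqrt h\,L^{-6-\beta}
\qquad\text{if }z_j\in B_L.  \label{int1}
\end{equation}
On the other hand, (a) and (b) give $\zeta\ge\max(0,\,y^2/(2h)-CL|y|)$ on
$B_L\cap\Omega$. Hence
\begin{equation}
\int_{B_L\cap\Omega}e^{-\beta\zeta/2}\le CL(hL+\sqrt h)\le C\sqrt h\,L^2 .
\label{int2}
\end{equation}
The factor $\sqrt h$, which may be arbitrarily small, will cancel between
these two bounds.

\step{Step 2: the values at the particles.}
Call the index $j$ \emph{$L$-bad} if $z_j\in B_L$ and
\[
\frac{w_j(z_j)}{\int_{B_L\cap\Omega}w_j}<
L^{-6}\,\frac{e^{-\beta\zeta(z_j)/2}}{\int_{B_L\cap\Omega}e^{-\beta\zeta/2}} .
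\]
Condition on the other particles and on $z_j\in B_L$. Then $n(L)$ is
determined, and the left side is the conditional density of $z_j$. So $j$ is
$L$-bad with conditional probability at most $L^{-6}$.

Let $\mathcal B_L$ be the event that $n(L)\le L^3$ and some index is $L$-bad.
Summing over $j$,
\[
\PP(\mathcal B_L)\le L^{-6}\,\EE\big[n(L)\mathbf 1_{n(L)\le L^3}\big]\le L^{-3}.
\]
Let $K_0\ge L_0$ be the least power of $2$ such that no $\mathcal B_L$ with
$L\ge K_0$ occurs. Then $\PP(K_0>k)\le Ck^{-3}$ for $k\ge2L_0$.

Let $L_j$ be the least power of $2$ that is at least
$\max(K_0,\br{z_*},\br{z_j})$. By (\ref{count}), $j$ is not $L_j$-bad. So
(\ref{int1}) and (\ref{int2}) give
\begin{equation}
\phi_j(z_j)\ge\tfrac12\zeta(z_j)-C\log L_j .  \label{atj}
\end{equation}

\step{Step 3: the minimum principle.}
We have $\phi_j(z_j)=\log|\Phi'(z_j)|-u(z_j)$. By (\ref{up}), (\ref{atj}) and
(b), $|\Phi|\le e^{CL_j}|\Phi'(z_j)|$ on $B(z_j,1)$. Lemma \ref{minmod} with
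$\varepsilon=L_j^{-3}$ gives a radius $r_j\in[cL_j^{-5},L_j^{-3}]$ such that
\[
\phi\ge-C_1\log L_j\qquad\text{on }\partial B(z_j,r_j).
\]
Let $\mathcal O$ be the complement of the union of the closed discs
$\overline{B(z_j,r_j)}$, which may overlap. Let $z_o$ be the particle nearest
to $0$, and put $K=L_o$. This is the smallest of the $L_j$.

If $z\in\partial\mathcal O\cap\partial B(z_j,r_j)$, then
$|z-z_o|\ge r_o\ge cK^{-5}$. Hence
\[
L_j\le C(K+|z-z_o|)\le C_2K^6|z-z_o| .
\]
The function $\phi(z)+C_1\log(C_2K^6|z-z_o|)$ is thus nonnegative on
$\partial\mathcal O$. It is superharmonic in $\mathcal O$, because $-U^\nu$
is superharmonic. It tends to $+\infty$ at infinity, because $\nu(\C)=N$. So
it is nonnegative in $\mathcal O$, and
\begin{equation}
\phi(z)\ge-C_3\log(K+|z|),\qquad z\in\mathcal O,  \label{low}
\end{equation}
where $C_3$ does not depend on $A$.

\step{Step 4: the size of $K$.}
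By (\ref{count}), at most $CK^2$ of the discs meet $B_1$, and their radii are
at most $K^{-3}$. So $B_1$ contains a point of $\mathcal O$. Comparing
(\ref{up}) and (\ref{low}) at this point gives
\[
A\log\br{z_*}\le CA+C_3\log(K+1).
\]
We now fix $A=\max(1,2C_3)$, and obtain $\br{z_*}\le C\sqrt K$.

Next suppose that $|z_o|\ge4$. The circle $|z|=|z_o|/2$ lies in $\mathcal O$
and encloses no particle. By Jensen's formula, (\ref{up}) and (c), the mean
of $\phi$ on it is
\[
\phi(0)-\int_0^{|z_o|/2}\nu(B_r)\frac{dr}{r}\le C-c|z_o|^{3/2}.
\]
By (\ref{low}) this mean is at least $-C\log K$. So in all cases
$\br{z_o}\le C\sqrt K$. The definition of $K$ now gives
$K\le2\max(K_0,C\sqrt K)$, that is, $K\le CK_0$. This proves the tail bound.

Claims (i), (ii) and (iv) follow from (\ref{up}), (\ref{low}) and
(\ref{count}), since $z_*,z_o\in B_K$. Cauchy's estimate on $B(z_j,1/L_j)$
and (i) give $\phi_j(z_j)\le C\log L_j$. Together with (\ref{atj}), this
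proves (iii). \qed

\section{Convergence to the Airy$_\beta$ Process}\label{airy}

\subsection{Uniqueness of Edge States}

Let $a_k=-(3\pi k/2)^{2/3}$. Note that $\sum_ka_k^{-2}<\infty$.

\begin{definition}
Let $b\in\R$. A random sequence $x_1>x_2>\cdots$ is an \emph{edge state with
constant $b$} if it has the following two properties. First, $x_k-a_k\to0$
almost surely. Second, for every $k$ the conditional law of $(x_1,\dots,x_k)$
given $(x_l)_{l>k}$ has density proportional to
\begin{equation}
\prod_{i<j\le k}(x_i-x_j)_+^\beta\prod_{i\le k}w(x_i),  \label{DLR}
\end{equation}
where $w=0$ on $(-\infty,x_{k+1}]$, while on $(x_{k+1},\infty)$ it is
positive and
\begin{equation}
\frac1\beta(\log w)'(x)=b+\sum_{l\le k}\frac1{a_l}
+\sum_{l>k}\Big(\frac1{x-x_l}+\frac1{a_l}\Big).  \label{force}
\end{equation}
\end{definition}

\begin{proposition}\label{uniq}
Two edge states with the same constant have the same law.
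\end{proposition}

\proof Let $(x_k)$ and $(x_k')$ be independent edge states with constant $b$,
and let $\varepsilon>0$. Formulas (\ref{DLR}) and (\ref{force}) involve only
differences of positions. So they also hold for $x_k''=x_k'+\varepsilon$,
with a weight that we call $\tilde w$.

The event $\{x_l\le x_l''\text{ for all }l>k\}$ has probability tending to
$1$ as $k\to\infty$. On this event $x_{k+1}\le x''_{k+1}$, and by
(\ref{force}) the ratio $\tilde w/w$ is nondecreasing on
$(x''_{k+1},\infty)$. Thus
$w(r\wedge r')\,\tilde w(r\vee r')\ge w(r)\,\tilde w(r')$ for all real
$r,r'$. The function $r\mapsto r_+^\beta$ is log-concave, so
$\Pi(\mathbf x)=\prod_{i<j}(x_i-x_j)_+^\beta$ satisfies
$\Pi(\mathbf x\wedge\mathbf x')\Pi(\mathbf x\vee\mathbf x')\ge
\Pi(\mathbf x)\Pi(\mathbf x')$. Hence (F3) applies to the two conditional
densities.

Let $g$ be a bounded, continuous, nondecreasing function of finitely many
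coordinates. Letting $k\to\infty$, we obtain
$\EE g(x_1,x_2,\dots)\le\EE g(x_1'+\varepsilon,x_2'+\varepsilon,\dots)$. Now
let $\varepsilon\to0$ and exchange the two states. The expectations of all
such $g$ agree, and they determine the law. \qed

\subsection{Limit Points}

\begin{proposition}\label{limit}
There is an absolute constant $b$ with the following property. Consider a
thin ensemble that satisfies the edge condition and has $\sigma_N\to0$. Then
every subsequence has a further subsequence along which
$(\xi_1,\xi_2,\dots)$ converges, in finite-dimensional distributions, to an
edge state with constant $b$.
\end{proposition}

\proof Write $\Phi_N,K_N$ for the objects of Theorem \ref{T3}. By Lemma
\ref{ulim}, $u\to u_0=-\frac23\Re z^{3/2}$ locally uniformly on $\C$.

\step{Compactness.}
By (i) and Montel's theorem, the pairs $(\Phi_N,K_N)$ are tight, where entire
functions carry the topology of locally uniform convergence. Pass to a
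subsequence and use Skorokhod's representation, so that
$(\Phi_N,K_N)\to(\Phi,K)$ almost surely. By (i), $\Phi\not\equiv0$.

By (iii) and (\ref{growth}), for each $M$ the particles with real part at
least $-M$ stay in a bounded set, and their imaginary parts tend to $0$. By
Hurwitz's theorem, the zeros of $\Phi$ are real and bounded above. List them
as $x_1\ge x_2\ge\cdots$. We shall see that there are infinitely many, and it
follows that $\xi_k\to x_k$ for each $k$.

Let $\phi=\log|\Phi|-u_0$. From (i) and (ii), with a constant $C$ that is now
random,
\begin{equation}
\phi\le C\log\br z\ \text{ on }\C,\qquad
\phi\ge-C\log\br z\ \text{ if }|y|\ge2/\br z .  \label{lim}
\end{equation}

\step{Location of the zeros.}
For $x\in\R$ let $\eta=\br x^{-1/2}$. On the disc $B(x+2i\eta,4\eta)$ the
function $u_0$ has bounded oscillation, $\log|\Phi|$ is subharmonic, and
(\ref{lim}) bounds $\phi$ from below at the center. So the mean of $|\phi|$
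on this disc is $O(\log\br x)$. A family of such discs with bounded overlap
covers the region $|y|<2/\br z$.

Choose smooth functions $\chi,\vartheta$ with values in $[0,1]$, such that
$\chi=0$ on $(-\infty,-\frac12]$, $\chi=1$ on $[\frac12,\infty)$,
$\vartheta=1$ on $[0,2]$ and $\vartheta=0$ on $[3,\infty)$. For large real
$L$ put
\[
\chi_L(z)=\chi\Big(\frac{x+L}{(|z+L|^2+1/L)^{1/2}}\Big)\,
\vartheta\Big(\frac{|z+L|}{L}\Big).
\]
On the half-line $(-\infty,L]$ this is the indicator of $[-L,L]$, except
within $L^{-1/2}$ of $-L$. We have $|\Delta\chi_L|\le C(|z+L|^2+1/L)^{-1}$,
and this bound varies by a bounded factor on each of the discs above. The
measure $\Delta u_0/2\pi$ is $\pi^{-1}\sqrt{|x|}\,dx$ on the negative axis.
Therefore
\[
\sum_k\chi_L(x_k)-\frac1\pi\int_{-\infty}^0\chi_L(x)\sqrt{|x|}\,dx
=\frac1{2\pi}\int\phi\,\Delta\chi_L=O(\log^2L).
\]
Changing $L$ by $O(L^{-1/2})$ changes $L^{3/2}$ by $O(1)$. It follows that
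$\#\{k:x_k\ge-L\}=\frac2{3\pi}L^{3/2}+O(\log^2L)$, and so
\begin{equation}
x_k-a_k=O(k^{-1/3}\log^2k).  \label{rigid}
\end{equation}

\step{The constant.}
By (\ref{lim}), $\Phi$ has order at most $3/2$. Hadamard's theorem and
(\ref{rigid}) give, for some $b_0\in\C$,
\begin{equation}
\frac{\Phi'(z)}{\Phi(z)}=b_0+\sum_k\Big(\frac1{z-x_k}+\frac1{a_k}\Big).
\label{had}
\end{equation}
Let $z\to i\infty$ along the imaginary axis. The gradient estimate for the
harmonic function $\phi$ and (\ref{lim}) give $\Phi'/\Phi+\sqrt z\to0$. By
(\ref{rigid}) and dominated convergence,
$\sum_k\big((z-x_k)^{-1}-(z-a_k)^{-1}\big)\to0$. Hence
\[
b_0=-\lim_{z\to i\infty}\Big[\sqrt z+\sum_k\Big(\frac1{z-a_k}+\frac1{a_k}\Big)\Big].
\]
This number is not random and does not depend on the ensemble. Put
$b=\Re b_0$.

\step{The conditional laws.}
Take $M>0$ such that $\Phi(\pm M)\ne0$ almost surely. This excludes only
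countably many values. Let $\Lambda=(-M,M)\times(-1,1)$, and let $n_N$ be the
number of particles in $\Lambda$. Let $\Phi_N^\Lambda$ be the function
$\Phi_N(z)/\prod_{z_j\in\Lambda}(z-z_j)$, normalized to equal $1$ at $0$. It
carries the same information as the set of particles outside $\Lambda$. By
(\ref{gas2}) and (b), given $(n_N,\Phi_N^\Lambda)$, the particles in
$\Lambda$ have density proportional to
\[
\prod_{i<j}|z_i-z_j|^\beta\prod_i|\Phi_N^\Lambda(z_i)|^\beta
e^{-\beta f(z_i)}e^{-\beta(\Im z_i)^2/(2h)} .
\]
Almost surely, $(n_N,\Phi_N^\Lambda)$ converges to the corresponding pair
$(n,\Phi^\Lambda)$ for $\Phi$. Since $f\to0$ on $\Lambda$ and $h\to0$, the
law just displayed converges weakly to the law on $(-M,M)^n$ with density
proportional to
\[
\prod_{i<j}|x_i-x_j|^\beta\prod_i|\Phi^\Lambda(x_i)|^\beta .
\]
Test against a bounded continuous symmetric function of the points in
$\Lambda$, multiplied by a bounded continuous function of
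$(n_N,\Phi_N^\Lambda)$. Bounded convergence shows that the last law is the
conditional law of the zeros of $\Phi$ in $\Lambda$, given
$(n,\Phi^\Lambda)$. In particular the zeros are simple.

Fix $k$. The event $\{x_1<M,\ x_{k+1}>-M\}$ is determined by
$(n,\Phi^\Lambda)$. On this event, by (\ref{had}), the pair
$(n,\Phi^\Lambda)$ is a function of $(x_l)_{l>k}$. So, given $(x_l)_{l>k}$
and this event, $(x_1,\dots,x_k)$ has the density (\ref{DLR}) restricted to
$x_1<M$. Here $w(x)$ is proportional to $|\Phi(x)/\prod_{l\le k}(x-x_l)|^\beta$
for $x>x_{k+1}$, so that (\ref{had}) gives (\ref{force}). Letting
$M\to\infty$ removes the restriction. \qed

\subsection{Proof of Theorem \ref{T1}}

By Propositions \ref{uniq} and \ref{limit}, all thin ensembles that satisfy
the edge condition and have $\sigma_N\to0$ converge to one and the same
limit. It remains to identify it in one example.

Take $F_N=F=x^2/2$ and $I=[-3,3]$. Then $\mu$ is the semicircle law,
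$\mathcal C=[-2,2]$ and $\kappa=1$. The droplet depends only on $t$, and its
tip tends to $2$ as $t\to0$ by Proposition \ref{P1}. For fixed $N$ and
$t\to0$, the law (\ref{gas}) converges weakly to that of the Gaussian
$\beta$-ensemble conditioned to lie in $I$. By (F1) and symmetry, the
conditioning event has probability tending to $1$ as $N\to\infty$.

We may therefore choose $t_N\le1/N$ so small that the Prokhorov distance
between the laws of $(\xi_j)_{j\le N}$ and of
$(N^{2/3}(\lambda_j-2))_{j\le N}$ tends to $0$. By (F1), the limit for this
ensemble is the Airy$_\beta$ process. \qed

\section{At and Beyond the Threshold}\label{beyond}

\subsection{Proof of Theorem \ref{T2}, Part 1}

Here $h=\sigma_N$ is bounded away from $0$. By (iv), $\Re\xi_1\ge-K$. By
(iii) and (\ref{growth}), $\Re\xi_1$ is bounded above in terms of $K$. So it
is tight. By Lemma \ref{ulim},
$\zeta\to\zeta_\sigma=y^2/(2\sigma)-u_\sigma$ locally uniformly on
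$\{x\ge0\}$. Formula (\ref{tail}) states that
$\log\PP(\xi>x)=-\beta\zeta_\sigma(x)+O(\log x)$.

\step{Upper bound.}
Let $\rho$ be the one-point intensity of the particles. By (\ref{gas2}),
$\rho=Se^{-\beta(U^\nu+\zeta)}$ on $\Omega$, where $S(z)$ is the integral of
$\prod_{k\ge2}|z-z_k|^\beta$ against a finite positive measure on
$\Omega^{N-1}$. The function $\log S$ is subharmonic on $\C$, and
$S=O(|z|^{\beta(N-1)})$ at infinity.

By (b), $\Delta\log\rho\ge-C$ in $\Omega$. For $z\in D$, the submean
inequality for $\rho(w)e^{C|w-z|^2}$ and (iv) give
\[
\rho(z)\le C\int_{B(z,1)}\rho\le C\,\EE\,(K+|z|)^2\le C\br z^2 .
\]
With $\omega$ as in (\ref{omega}), the function
$\log S-\beta U^\nu-2\omega$ is thus at most $C$ on $D$. It is subharmonic
off $D$ and tends to $-\infty$ at infinity. Hence
\[
\rho(z)\le C\br z^2e^{-\beta\zeta(z)}\qquad\text{on }\Omega .
\]
By (\ref{growth}) and dominated convergence, for large $x$,
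\[
\limsup_N\PP(\Re\xi_1>x)\le C\int_{\Re z>x}\br z^2e^{-\beta\zeta_\sigma(z)}
\le Cx^2e^{-\beta\zeta_\sigma(x)} .
\]
The last step uses that $\zeta_\sigma$ is even in $y$, that
$\partial_y^2\zeta_\sigma\ge1/(2\sigma)$ for large $\Re z$, and that
$\zeta_\sigma'\ge1$ far out on the positive axis.

\step{Lower bound.}
Fix $k$ so large that the event $\{K\le k,\ \Re\xi_1\le k\}$ has probability
at least $1/2$. For $x\ge k+1$ let $T=\{z\in B(x,1/x):\Re z>x\}$, and take
$N$ so large that $T\cup B_k\subset\Omega$.

On this event all particles are at distance at least $1$ from $T$, and some
particle $z_j$ lies in $B_k$. By (iii), $w_j(z_j)\le C$. By (ii) and (b),
$w_j\ge x^{-C}e^{-\beta\zeta(x)}$ on $T$.

Let $I_j$ be the indicator that no particle other than $z_j$ lies in $T$.
Integrating over $z_j$ with the other particles fixed gives
\[
\EE\Big[I_j\,\mathbf 1_{z_j\in B_k}\frac{\int_Tw_j}{w_j(z_j)}\Big]
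=\pi k^2\,\EE\big[I_j\,\mathbf 1_{z_j\in T}\big].
\]
Sum over $j$. The right side becomes $\pi k^2$ times the probability that $T$
contains exactly one particle. Hence
$\PP(\Re\xi_1>x)\ge x^{-C}e^{-\beta\zeta(x)}$. Letting $N\to\infty$ completes
the proof of (\ref{tail}).

By (F2), after a shift and a positive rescaling, the logarithm of a
Tracy--Widom tail has the form $-cx^{3/2}+O(x^{1/2})$. This is incompatible
with the linear term in (\ref{tail}). \qed

\subsection{Proof of Theorem \ref{T2}, Part 2}

Now $h=1$, and $\xi=\sqrt{\sigma_N}\,z$ in the variables of Section
\ref{micro}. Fix $k$ and suppose that $K\le k$. Constants may depend on $k$.

Let $z_j$ be the rightmost particle. By (iv), $\Re z_j\ge-k$. Then (iii) and
(\ref{growth}) give $|\xi_1|\le C\sigma_N^2$. In the original variables this
particle is within $Ct^2$ of the tip, so $B(z_j,1)\subset\Omega$.

By (b), there is a holomorphic affine function $g$ with
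$y^2/2+f=\Re g+O(1)$ on $B(z_j,1)$. For $\Psi=\Phi e^{-g}$ we have on this
disc
\[
\log|\Psi|=\phi-\zeta+O(1)\le C\log\sigma_N,\qquad
\log|\Psi'(z_j)|\ge-C\log\sigma_N,
\]
by (i) and (iii). Moreover $w_j(z)$ is comparable to $|\Psi(z)/(z-z_j)|^\beta$
there. Lemma \ref{minmod}, with $n=C\log\sigma_N$ and $\varepsilon=1/(4n)$,
gives
\begin{equation}
w_j(z_j)\le(\log\sigma_N)^C\int_0^1w_j(z_j+r)\,dr .  \label{hazard}
\end{equation}

Now fix an index $j$. Condition on $\Im z_j$, on the other particles, and on
$z_j$ being the rightmost particle. At every position where (\ref{hazard})
holds, the conditional density of $\Re z_j$ is at most $(\log\sigma_N)^C$.
Summing over $j$, we obtain for every $a\in\R$
\[
\PP(|\Re\xi_1-a|\le M)\le\PP(K>k)+\frac{2M(\log\sigma_N)^C}{\sqrt{\sigma_N}} .
\]
Let $N\to\infty$ and then $k\to\infty$. This proves part 2.

For the last assertion of the theorem, sufficiency is Theorem \ref{T1}.
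Suppose conversely that $\Re\xi_1-c_N$ converges to $\mathrm{TW}_\beta$, and
that $\sigma_N\to\sigma\in(0,\infty]$ along a subsequence. Part 2 excludes
$\sigma=\infty$. If $\sigma<\infty$, tightness forces $c_N$ to be bounded
along the subsequence. Then some limit of $\Re\xi_1$ is a shift of
$\mathrm{TW}_\beta$, which contradicts part 1. \qed

\section{Examples}\label{ex}

\subsection{Potentials of Degree 2}

For $F_N=x^2/2$ and $I=[-3,3]$, the droplet is an ellipse with tip
$e_N=2(1+t/4)^{-1/2}$; see \cite[Lemma 1.2]{AB}. Thus for every $\beta>0$ the
variable
\[
N^{2/3}\Big(\max_j\Re z_j-\frac{2}{\sqrt{1+t/4}}\Big)
\]
converges to $\mathrm{TW}_\beta$ exactly when $t=o(N^{-1/3})$. Centering at
the Hermitian edge $2$ gives this limit only when $t=o(N^{-2/3})$.

The elliptic potential $(|z|^2-\tau\Re z^2)/(1-\tau^2)$ with $\tau\uparrow1$
has $t=1-\tau^2$, $e_N=1+\tau$ and $\sigma_N\sim(1-\tau)N^{1/3}$. At
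$\beta=2$ the threshold agrees with that of \cite{Bender}.

\subsection{Deformations of Elbau--Felder Ensembles}

In \cite{VPM}, the polynomial in (\ref{EF}) depends on a parameter $s\to0$
through
\[
p(z)=\frac{\sqrt{1-s}}{2}\,e^{is^{\Delta_2}\varphi}z^2
+\sum_{j=3}^{n+1}s^{\Delta_j}\tau_jz^j,\qquad \Delta_j\ge1 .
\]
Let $s=s_N\to0$ and $t/s\to\theta>0$. Then (\ref{EF}) defines a thin ensemble
with
\[
W(x)=\frac1\theta\Big(\frac{x^2}2-2\sum_{j\ge3,\ \Delta_j=1}(\Re\tau_j)\,x^j\Big).
\]
If all $\Delta_j>1$ and the interior of $I$ contains
$[-2\sqrt\theta,2\sqrt\theta]$, then $\mu$ is the semicircle law, as in
\cite{VPM}, and the edge condition holds. If some $\Delta_j=1$, then $\mu$
may depend on the coefficients $\tau_j$. Whenever the edge condition holds,
the fluctuations at the edge are nevertheless Airy$_\beta$ if and only if
$s=o(N^{-1/3})$.

\subsection{A Singular Bulk}

Take $p(z)=\frac{1+t}2z^2-\frac t8z^4$ in (\ref{EF}), with $I=[-3,3]$. Then
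$W=x^4/4-x^2$ and $d\mu=\frac1{2\pi}x^2\sqrt{4-x^2}\,dx$. The density
vanishes at the origin, where the support is about to split. Theorems
\ref{T1} and \ref{T2} still apply, with $E=2$ and $\kappa=4^{2/3}$.

\section{Conclusion}\label{concl}

For thin ensembles with a square-root edge, the rightmost particles follow
the Hermitian law exactly when the width of the droplet is $o(N^{-1/3})$.
This threshold depends on neither the temperature nor the potential. The
proof needs no information on the microscopic structure of the
two-dimensional bulk, whose influence on the edge is controlled by Theorem
\ref{T3}.

Two questions are left open. At the threshold we have proved tightness and
found the right tail, but we have not shown that the limit law is unique.
Beyond the threshold we have shown that the fluctuations exceed $N^{-2/3}$,
but we have not found their law. For the Gaussian potential at $\beta=2$,
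both are answered in \cite{Bender}.

\appendix
\section{Proof of Lemma \ref{minmod}}\label{app}

We may assume that $\Psi'(0)=1$. By Jensen's formula, $\Psi(z)/z$ has
$l\le n/\log2$ zeros $\alpha_1,\dots,\alpha_l$ in $B_{1/2}$. Write
\[
\Psi(z)=z\,g(z)\prod_{k=1}^l(1-z/\alpha_k).
\]
On the unit circle each factor of the product has modulus at least $1$, so
$|g|\le e^n$ on $B_1$. Also $g(0)=1$, and $g$ has no zeros in $B_{1/2}$.
Harnack's inequality for $n-\log|g|$ gives $\log|g(z)|\ge-8n|z|\ge-2$ for
$|z|\le\varepsilon$. Hence, for $|z|=r\le\varepsilon$,
\[
|\Psi(z)|\ge e^{-2}|Q(r)|,\qquad Q(r)=r\prod_{k=1}^l(1-r/|\alpha_k|).
\]
Let $|Q|$ attain its maximum $M$ over $[0,\varepsilon]$ at $r_0$, and put
$\gamma=\varepsilon/(2(l+1)^2)$. Markov's inequality for polynomials gives
$|Q'|\le M/\gamma$ on $[0,\varepsilon]$. Since $Q'(0)=1$, we have
$M\ge\gamma$. Since $Q(0)=0$, we have $r_0\ge\gamma$. On
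$J=[r_0-\gamma/2,r_0]$ we then have $|Q|\ge M/2\ge\gamma/2$. As
$\gamma\ge c\varepsilon n^{-2}$, the lemma follows. \qed

\begin{thebibliography}{99}

\bibitem{AH} A. Aggarwal and J. Huang, Strong characterization for the Airy
line ensemble, arXiv:2308.11908.

\bibitem{AkB} G. Akemann and M. Bender, Interpolation between Airy and
Poisson statistics for unitary chiral non-Hermitian random matrix ensembles,
J. Math. Phys. \textbf{51} (2010); arXiv:1003.4222.

\bibitem{Ameur} Y. Ameur, A localization theorem for the planar Coulomb gas
in an external field, Electron. J. Probab. \textbf{26} (2021).

\bibitem{AB} Y. Ameur and S.-S. Byun, Almost-Hermitian random matrices and
bandlimited point processes, arXiv:2101.03832.

\bibitem{BFG} F. Bekerman, A. Figalli and A. Guionnet, Transport maps for
$\beta$-matrix models and universality, Comm. Math. Phys. \textbf{338} (2015).

\bibitem{Bender} M. Bender, Edge scaling limits for a family of non-Hermitian
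random matrix ensembles, Probab. Theory Related Fields \textbf{147} (2010);
arXiv:0808.2608.

\bibitem{BL} T. Bothner and A. Little, The complex elliptic Ginibre ensemble
at weak non-Hermiticity: edge spacing distributions, arXiv:2208.04684.

\bibitem{BEY} P. Bourgade, L. Erd\H os and H.-T. Yau, Edge universality of
beta ensembles, Comm. Math. Phys. \textbf{332} (2014).

\bibitem{DV} L. Dumaz and B. Vir\'ag, The right tail exponent of the
Tracy--Widom $\beta$ distribution, Ann. Inst. Henri Poincar\'e Probab. Stat.
\textbf{49} (2013).

\bibitem{EF} P. Elbau and G. Felder, Density of eigenvalues of random normal
matrices, Comm. Math. Phys. \textbf{259} (2005).

\bibitem{FKS} Y. V. Fyodorov, B. A. Khoruzhenko and H.-J. Sommers, Almost
Hermitian random matrices: crossover from Wigner--Dyson to Ginibre eigenvalue
statistics, Phys. Rev. Lett. \textbf{79} (1997).

\bibitem{HH} B. C. Hall and C.-W. Ho, The Brown measure of the sum of a
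self-adjoint element and an imaginary multiple of a semicircular element,
Lett. Math. Phys. \textbf{112} (2022).

\bibitem{HM} H. Hedenmalm and N. Makarov, Coulomb gas ensembles and Laplacian
growth, Proc. London Math. Soc. \textbf{106} (2013).

\bibitem{HZ} J. Huang and L. Zhang, A convergence framework for Airy$_\beta$
line ensemble via pole evolution, arXiv preprint (2024).

\bibitem{KR} S. Karlin and Y. Rinott, Classes of orderings of measures and
related correlation inequalities. I, J. Multivariate Anal. \textbf{10} (1980).

\bibitem{KRV} M. Krishnapur, B. Rider and B. Vir\'ag, Universality of the
stochastic Airy operator, Comm. Pure Appl. Math. \textbf{69} (2016).

\bibitem{LLZ} G. Lambert, T. Lebl\'e and O. Zeitouni, Law of large numbers
for the maximum of the two-dimensional Coulomb gas potential, Electron. J.
Probab. \textbf{29} (2024).

\bibitem{Preston} C. J. Preston, A generalization of the FKG inequalities,
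Comm. Math. Phys. \textbf{36} (1974).

\bibitem{RRV} J. Ram\'irez, B. Rider and B. Vir\'ag, Beta ensembles,
stochastic Airy spectrum, and a diffusion, J. Amer. Math. Soc. \textbf{24}
(2011).

\bibitem{ST} E. B. Saff and V. Totik, \textit{Logarithmic Potentials with
External Fields}, Springer, 1997.

\bibitem{Thoma} E. Thoma, A maximum principle for the Coulomb gas:
microscopic density bounds, confinement estimates, and high temperature
limits, arXiv preprint (2025).

\bibitem{VPM} A. M. Veneziani, T. Pereira and D. H. U. Marchetti, Conformal
deformation from normal to Hermitian random matrix ensembles, arXiv preprint
(2009).

\end{thebibliography}

\end{document}
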